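# Saturation of Early Stopping for Wide Untrained Two-Layer Networks with Upsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn and Jin proved that a wide untrained two-layer ReLU network, stopped by the discrepancy principle, attains the minimax rate under every Hölder source condition if its tangent kernel is spectrally aligned with the forward operator. We determine how much of this survives when the convolution in the network also upsamples. We consider periodic deconvolution with a polynomially decaying multiplier, wide networks and small Gaussian initialization. We prove a lower bound for every stopping rule within the training horizon, and show that the discrepancy principle attains it if no two rows of the upsampling matrix are parallel. In that case the minimax rate holds uniformly in the grid size if and only if the Sobolev smoothness of the source set is at most an integer $m$ determined by the filter. This integer is finite for every finitely supported filter, except for two-tap differences, which give plain Landweber iteration in the wide limit. It is zero for twofold midpoint interpolation of linear, cubic or any higher odd degree. On fine grids the network then recovers the solution multiplied by a fixed checkerboard pattern. Conversely, we construct nonnegative filters with arbitrarily large $m$ in every dimension. For twofold upsampling in one dimension, the largest finite value of $m$ with $\ell+1$ consecutive taps is exactly $\ell$.

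## 1. Introduction

We study the recovery of a signal or image $x^\dagger$ from data $y^\epsilon$ with
$$\|y^\epsilon-Ax^\dagger\|\le\epsilon. \tag{1.1}$$
Here $A$ is an ill-conditioned convolution on the periodic grid $\mathbb Z_n^d$ with $N=n^d$ pixels, and $\|\cdot\|$ is the Euclidean or spectral norm. The deep image prior [20] writes the unknown as the output of an untrained convolutional network, fits the weights to $y^\epsilon$, and regularizes by stopping early.

The standard model for this method, due to Heckel and Soltanolkotabi [10], is the generator
$$G(C)=\operatorname{ReLU}(UC)v,\qquad v=k^{-1/2}(1,\dots,1,-1,\dots,-1)^\top\in\mathbb R^k. \tag{1.2}$$
The matrix $U$ is fixed, the width $k$ is even, and half of the entries of $v$ are positive. The initial weights $C_0$ have independent $\mathcal N(0,\omega^2)$ entries. The iterates $C_\tau$ come from gradient descent with unit step size on $\frac12\|AG(C)-y^\epsilon\|^2$, with $\operatorname{ReLU}'(0)=0$. For a fixed $L>1$, the discrepancy principle selects
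$$\tau_{\rm dp}=\min\{\tau\ge0:\ \|AG(C_\tau)-y^\epsilon\|\le L\epsilon\}. \tag{1.3}$$

Jahn and Jin [12, Theorem 2.1] analyzed (1.3) for wide networks. They assume that $A^\top A$ and the expected Gram matrix $\Sigma$ of the Jacobian of $G$ have a common eigenbasis, along which both spectra decay polynomially. They obtain the minimax rate $\epsilon^{\nu/(\nu+1)}$ for every source exponent $\nu$, with a constant independent of the number of pixels. For a square circulant $U$ and a blur $A$, the Fourier basis is a common eigenbasis. They ask whether the alignment assumption can be relaxed.

Generators used in practice, such as the deep decoder [9], enlarge their feature maps. With a filter $u$ and a stride $r\ge2$, the matrix in (1.2) becomes
$$U_{ip}=u(i-rp),\qquad i\in\mathbb Z_n^d,\quad p\in\mathbb Z_{n/r}^d, \tag{1.4}$$
where $u$ is periodized. This looks like a mild violation of alignment, since $\Sigma$ couples each frequency to only $r^d-1$ others.

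We show that it changes the convergence theory, and we find the exact worst-case order of the error. For example, take $d=1$, $r=2$ and the triangular filter $(\frac12,1,\frac12)$. On fine grids the stopped network then approximates
$$\big(1+\tfrac1{20}(-1)^i\big)\,x^\dagger(i)$$
instead of $x^\dagger(i)$. In general the method saturates at a smoothness $m(u)$, which we call the order of the filter. We determine the filters of infinite order, show that the usual interpolation filters have order zero, and construct filters of high order.

Checkerboard artifacts are well documented [17]. Sugawara, Shiota and Kiya [19] adapt to networks the classical criterion for avoiding them, namely that all polyphase components of the filter have the same sum. The triangular filter meets this criterion, so the pattern above has a different cause: it arises from the ReLU during training. Aliasing by nonlinearities is studied in [13, 15], and aliasing in strided linear layers in [7]. Liu et al. [14] give experimental evidence that upsampling governs the denoising behavior of the deep image prior. Further guarantees for early-stopped wide networks appear in [1] and, for regression, in [16]. To our knowledge, none of these works gives a lower bound on the reconstruction error caused by upsampling, or determines the best possible filters.

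Several of our tools are standard. The linearization follows the neural tangent kernel approach [11], with the counting of activation changes from [4]. The estimates for the linear iteration are those of Landweber theory [5]. The order $m(u)$ is an analog of the Strang–Fix conditions [18], imposed on the tangent kernel, which depends nonlinearly on the filter. Spectral factorization is a classical tool in filter design [2]; we combine it with a fixed point argument to handle that nonlinearity.

Section 2 states the results and Section 3 collects preliminary estimates. Sections 4 and 5 contain the proofs, and Section 6 evaluates some common filters.

## 2. Main results and discussions

Fix $d\ge1$ and $r\ge2$. A *filter* is a function $u:\mathbb Z^d\to\mathbb R$ supported in a translate of $\{0,\dots,\ell\}^d$. We require its support to meet every coset of $r\mathbb Z^d$, since otherwise some output pixels vanish identically. The grid size $n$ is a multiple of $r$ with $n>2\ell$.

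We scale $u$ so that $\|U\|\le1$ for all $n$. The order, the pattern and the nondegeneracy defined below do not depend on this scaling, and we display filters without it.

For $i,i'\in\mathbb Z^d$, the inner product and the correlation of two rows are
$$K(i,i')=\sum_{p\in\mathbb Z^d}u(i-rp)u(i'-rp),\qquad \kappa(i,i')=\frac{K(i,i')}{\sqrt{K(i,i)K(i',i')}}.$$
The filter is *nondegenerate* if $|\kappa(i,i')|<1$ whenever $i\ne i'$. The tangent kernel is (see [10])
$$\Sigma(i,i')=\tfrac12\sqrt{K(i,i)K(i',i')}\;\psi(\kappa(i,i')), \tag{2.1}$$
where
$$\psi(t)=t\Big(1-\frac{\arccos t}{\pi}\Big)=\frac t2+\frac{t\arcsin t}{\pi}=\frac t2+\sum_{s\ge1}\gamma_st^{2s},\qquad\gamma_s>0. \tag{2.2}$$
It is symmetric, invariant under translations by $r\mathbb Z^d$, and zero for $|i-i'|_\infty>\ell$. Its periodization, also written $\Sigma$, is the expected Gram matrix of the Jacobian of $G$ at $C_0$, and $0\le\Sigma\le I$.

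The *order* $m=m(u)\in\{0,1,\dots,\infty\}$ is the supremum of the integers $m\ge0$ such that
$$\sum_{h\in\mathbb Z^d}h^\beta\,\Sigma(i,i+h)\quad\text{is independent of $i$ for every multi-index with }|\beta|<m. \tag{2.3}$$
The *pattern* $\chi(i)$ is the row sum $\sum_h\Sigma(i,i+h)$ divided by its mean over $i$. Thus $\chi$ is periodic, and it is nonconstant exactly when $m=0$.

For $j\in\mathbb Z_n^d$, represented with least sup norm, put $\langle j\rangle=1+|j|_\infty$, $\xi_j=2\pi j/n$ and $e_j(i)=N^{-1/2}e^{\mathrm i\xi_j\cdot i}$. We assume that $A$ is a real circular convolution with
$$A^\top Ae_j=\alpha_j^2e_j,\qquad b_A\langle j\rangle^{-a}\le\alpha_j\le\langle j\rangle^{-a}, \tag{2.4}$$
where $a,b_A>0$. For $\nu>0$, the source set is
$$\mathcal X_\nu=\{(A^\top A)^{\nu/2}w:\ \|w\|\le1\}.$$
Up to constants, it is a discrete Sobolev ball of smoothness $a\nu$. A pair $(x^\dagger,y^\epsilon)$ is *admissible* if $x^\dagger\in\mathcal X_\nu$ and (1.1) holds.

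The constants $c_1,c_2$ below, and those implied by $\lesssim$ and $\asymp$, depend only on $d,r,u,a,b_A,\nu,L$. In particular, they do not depend on $n$ or $\epsilon$. With $n^{-\infty}=0$, define
$$\mathcal R(\epsilon,n)=\min\big\{\epsilon n^a,\ \epsilon^{\frac\nu{\nu+1}}+n^{-m}\big\}. \tag{2.5}$$

**Theorem 2.1.** *Assume (2.4). There are $c_1,c_2>0$ with the following property. Let $0<\epsilon\le1$, $0<\delta<1$, $T\in\mathbb N$, and*
$$0<\omega\le c_1\epsilon\sqrt{\delta/N},\qquad k\ge\frac{T^4}{(c_1\epsilon\omega)^2}. \tag{2.6}$$
*Then the following hold with probability at least $1-\delta$.*

*(i) For an admissible pair that does not depend on $C_0$, $k$, $\omega$ or $T$,*
$$\min_{0\le\tau\le T}\|G(C_\tau)-x^\dagger\|\gtrsim\mathcal R(\epsilon,n).$$

*(ii) If $u$ is nondegenerate and $T\ge c_2\epsilon^{-2}$, then every admissible pair has $\tau_{\rm dp}\le T$ and*
$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|\lesssim\mathcal R(\epsilon,n).$$

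*(iii) If the assumptions of (ii) hold and $\epsilon\ge c_2n^{-a}$, then every admissible pair satisfies*
$$\|G(C_{\tau_{\rm dp}})-\chi x^\dagger\|\lesssim\epsilon^{\frac\nu{\nu+1}}+n^{-1},$$
*where $\chi x^\dagger$ is the pointwise product.*

We have $\min\{\epsilon n^a,n^{-m}\}\le\epsilon^{m/(m+a)}$, and the two sides are comparable when $n\asymp\epsilon^{-1/(m+a)}$. Hence
$$\sup_n\mathcal R(\epsilon,n)\asymp\epsilon^{\frac{\bar\nu}{\bar\nu+1}},\qquad\bar\nu=\min\Big\{\nu,\frac ma\Big\}. \tag{2.7}$$
So for a nondegenerate filter, **the grid-independent minimax rate of [12] holds if and only if $a\nu\le m(u)$.** When $a\nu>m(u)$, even a stopping rule that knows $x^\dagger$ cannot restore it.

The next two theorems show how large $m(u)$ can be.

**Theorem 2.2.** *(a) We have $m(u)=\infty$ if and only if $d=1$, $r=2$, and $u$ consists of two taps $t$ and $-t$ at odd distance. In that case $\Sigma$ is a multiple of the identity. Every other filter has $m(u)\le2d\ell$, and has $m(u)\le\ell$ if $d=1$ and $r=2$.*

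*(b) Let $r=2$ and $u=u_1\otimes\dots\otimes u_1$, where $u_1(0)=1$ and the other even taps of $u_1$ vanish. Suppose that at least two of the odd taps $o(p)=u_1(2p+1)$ are nonzero, and that $\hat o(\xi)=\sum_po(p)e^{\mathrm ip\xi}$ satisfies $|\hat o|\le\hat o(0)=1$. Then $u$ is nondegenerate and $m(u)=0$.*

Part (b) covers symmetric Lagrange midpoint interpolation of every odd degree, in every dimension; see Section 6.

**Theorem 2.3.** *(a) Let $d=1$ and $r=2$. For every $\ell\ge1$ there is a symmetric filter with $\ell+1$ consecutive positive taps and $m(u)=\ell$. It is nondegenerate if $\ell\ge2$.*

*(b) For every $d\ge1$, $r\ge2$ and $m_0\in\mathbb N$, there is a nonnegative nondegenerate filter with $m(u)\ge m_0$.*

The proof of Theorem 2.1 has three ingredients.

- For each low frequency $j$, the matrix $\Sigma A^\top A$ has an eigenvector equal to $e_j$ plus a high-frequency alias, whose size is controlled by $m$.
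- The blur makes the alias almost invisible in the data. A small perturbation of the data therefore confines the linearized iteration to the span of such eigenvectors.
- Under (2.6), the network stays within a small multiple of $\epsilon$ of the linearized iteration.

**Remark 2.4.** For fixed $n$ the matrix $A$ is invertible, so the content of a convergence rate lies in its uniformity in $n$. The minimax error on the grid has order $\min\{\epsilon n^a,\epsilon^{\nu/(\nu+1)}\}$. The quantity $\mathcal R$ is of larger order precisely when
$$n^{-a(1+\nu)}\ll\epsilon\ll n^{-m(1+\nu)/\nu}.$$
For $m\ge1$, the additional error disappears as $n\to\infty$ at fixed $\epsilon$. For $m=0$ it does not, and by (iii) it affects every signal whose norm is large compared with $\epsilon^{\nu/(\nu+1)}+n^{-1}$ on the pixels where $\chi\ne1$.

**Remark 2.5.** The horizon $T$ in (i) is arbitrary. With the largest permitted $\omega$, condition (2.6) reads $k\gtrsim NT^4\delta^{-1}\epsilon^{-4}$. For data of unit size, the proof in [12] uses $\omega$ of order $\epsilon/\sqrt{N\log(2N/\delta)}$ and $k\gtrsim N\log(2N/\delta)T^{13}\epsilon^{-8}$. For fixed $\delta$, our theorem covers that regime up to constants. We make no claim about narrower networks.

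## 3. Preliminary estimates

Write $B=A^\top A$ and $P=I-\Sigma B$. The linearized iteration is
$$x_0=0,\qquad x_{\tau+1}=x_\tau-\Sigma A^\top(Ax_\tau-y^\epsilon). \tag{3.1}$$
We first describe $\Sigma$ in the Fourier basis, then construct eigenvectors of $\Sigma B$, and finally compare (3.1) with the network.

### 3.1. The tangent kernel

With means taken over $i\in\mathbb Z^d/r\mathbb Z^d$, set
$$S(i,\xi)=\sum_h\Sigma(i,i+h)e^{\mathrm i\xi\cdot h},\qquad\sigma(\xi)=\operatorname*{mean}_iS(i,\xi),\qquad b(\xi)^2=\operatorname*{mean}_i|S(i,\xi)-\sigma(\xi)|^2.$$
Let $V_j'$ be the span of the aliases $e_{j+nt/r}$ with $t\in\{0,\dots,r-1\}^d\setminus\{0\}$, and let $V_j=\mathbb Ce_j\oplus V_j'$. Since $\Sigma e_j=S(\cdot,\xi_j)e_j$, the space $V_j$ is invariant under $\Sigma$ as well as $A$, and
$$\Sigma e_j=\sigma(\xi_j)e_j+f_j,\qquad f_j\in V_j',\qquad\|f_j\|=b(\xi_j). \tag{3.2}$$

**Lemma 3.1.** *(a) $\sigma(0)>0$.*

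*(b) If $u$ is nondegenerate, then $\Sigma\ge\lambda I$ for some $\lambda>0$ independent of $n$.*

*(c) If $m=\infty$, then $b\equiv0$. Otherwise $b(\xi)\lesssim|\xi|^m$, and there is $j_0\in\mathbb Z^d\setminus\{0\}$ with $b(2\pi j_0/n)\asymp n^{-m}$ for all large $n$.*

*Proof.* (a) By (2.2), $\Sigma$ is the sum of $\frac14UU^\top$ and a matrix with nonnegative entries and positive diagonal. Hence $\sigma(0)=(\Sigma e_0,e_0)>0$.

(b) Every entrywise power of the correlation matrix $\kappa$ is positive semidefinite by the Schur product theorem. Each row has at most $(2\ell+1)^d$ nonzero entries, and the off-diagonal entries belong to a fixed finite subset of $(-1,1)$. So for some $s$ independent of $n$, the $2s$-th entrywise power is at least $\frac12I$ by diagonal dominance. Keeping only this term of (2.2) gives $\Sigma\ge\frac14\gamma_s\min_iK(i,i)\,I$.

(c) The moments in (2.3) are, up to constant factors, the derivatives of $S(i,\cdot)$ at zero. Thus all the trigonometric polynomials $S(i,\cdot)-\sigma$ vanish to order $m$ there. If $m<\infty$, one of them has a nonzero Taylor form of degree $m$. Choose a nonzero integer point $j_0$ at which this form does not vanish. ∎

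### 3.2. Aliased eigenvectors

Let $J=\{j:\langle j\rangle\le c_*n\}$, where $c_*\le1/(4r)$ is a small constant. This set may be empty for small $n$. The spaces $V_j$ with $j\in J$ are mutually orthogonal. For $j\in J$, the restriction of $A$ to $V_j'$ has norm at most $\eta=(2r/n)^a$. We fix $c_*$ so small that
$$\sigma(\xi_j)\ge\tfrac12\sigma(0),\qquad\eta^2\le\tfrac14\sigma(0)\alpha_j^2\qquad(j\in J). \tag{3.3}$$
The space $\mathcal H=\operatorname{span}\{e_j:j\notin J\}$ contains $V_j'$ for each $j\in J$. By (2.4),
$$\|A^{-1}\|\lesssim n^a,\qquad\|Ax\|\lesssim n^{-a}\|x\|\quad(x\in\mathcal H). \tag{3.4}$$

**Lemma 3.2.** *For $j\in J$ there are $\mu_j\in[\frac12\sigma(0)\alpha_j^2,\alpha_j^2]$ and $g_j\in V_j'$ such that $\phi_j=e_j+g_j$ satisfies $\Sigma B\phi_j=\mu_j\phi_j$ and*
$$\|g_j\|\asymp b(\xi_j),\qquad\|\phi_j\|\asymp1,\qquad\|A\phi_j\|\asymp\alpha_j,\qquad\|\phi_j-\chi e_j\|\lesssim(\langle j\rangle/n)^{\min\{1,2a\}}.$$
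*Moreover, $\mu_{-j}=\mu_j$, $\phi_{-j}=\overline{\phi_j}$, and $\sup_{\tau\ge0}\|P^\tau\|\lesssim1$.*

*Proof.* On $V_j$, the matrix $\Sigma B$ is similar to $B^{1/2}\Sigma B^{1/2}$. Its largest eigenvalue $\mu_j$ therefore lies in $[\sigma(\xi_j)\alpha_j^2,\alpha_j^2]$. Let $H$ be the compression of $\Sigma B$ to $V_j'$. By (3.3), $\|H\|\le\eta^2\le\mu_j/2$.

By (3.2), an eigenvector $te_j+g$ for $\mu_j$, with $g\in V_j'$, satisfies $(\mu_j-H)g=t\alpha_j^2f_j$. Hence $t\ne0$, and the normalization $t=1$ gives
$$g_j=\alpha_j^2(\mu_j-H)^{-1}f_j.$$
This proves the first three estimates. It also shows that the normalized eigenvector is unique. Since $\Sigma B$ is real, the conjugation relations follow.

Next, write the eigenvalue equation as
$$\mu_j\alpha_j^{-2}\phi_j=S(\cdot,\xi_j)e_j+\alpha_j^{-2}\Sigma Bg_j.$$
The last term has norm $\lesssim\eta^2/\alpha_j^2\lesssim(\langle j\rangle/n)^{2a}$. Taking the inner product with $e_j$ gives $\mu_j\alpha_j^{-2}=\sigma(\xi_j)+O((\langle j\rangle/n)^{2a})$. Now divide by $\mu_j\alpha_j^{-2}\ge\sigma(0)/2$ and use $S(i,\xi_j)=\sigma(0)\chi(i)+O(\langle j\rangle/n)$. This yields the fourth estimate.

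Finally, $AP^\tau=(I-A\Sigma A^\top)^\tau A$ implies $\|P^\tau x\|\le\|A^{-1}\|\|Ax\|$. By (3.4), this is $\lesssim\|x\|$ on $\mathcal H$. A general $x$ is the sum of $\sum_{j\in J}(x,e_j)\phi_j$ and an element of $\mathcal H$, both of norm $\lesssim\|x\|$. On the orthogonal vectors $\phi_j$, the matrix $P^\tau$ acts by the factors $(1-\mu_j)^\tau\in[0,1]$. ∎

### 3.3. Comparison with the network

**Lemma 3.3.** *Let $0<\theta\le1$, and let (2.6) hold with $c_1$ sufficiently small in terms of $\theta$ and the fixed parameters. With probability at least $1-\delta$,*
$$\|G(C_\tau)-x_\tau\|\le\theta\epsilon\qquad\text{for all }\tau\le T\text{ and all }\|y^\epsilon\|\le2.$$

*Proof.* Let $z_{l,\tau}$ be the $l$-th column of $UC_\tau$, and put $\zeta=3T/(\omega\sqrt k)$. Consider three properties of the initialization.

1. $\|G(C_0)\|^2\le2N\omega^2/\delta$.
2. For each pixel $i$, the fraction of channels $l$ with $|z_{l,0}(i)|\le\zeta\omega$ is within $\zeta$ of its expectation.
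3. For each pair $i,i'$ at periodic sup distance at most $\ell$, the fraction of channels with $z_{l,0}(i)>0$ and $z_{l,0}(i')>0$ is within $\zeta$ of its expectation.

The entries of $G(C_0)$ are centered with variance at most $\omega^2$, so property 1 fails with probability at most $\delta/2$. By Chebyshev's inequality and a union bound, property 2 or 3 fails with probability $\lesssim N/(k\zeta^2)\le N\omega^2\le c_1^2\delta$. For small $c_1$, all three hold with probability at least $1-\delta$. The expectation in property 2 is $\lesssim\zeta$, by the bound on the Gaussian density.

Let $\varrho_\tau=AG(C_\tau)-y^\epsilon$ and $D_{l,\tau}=\operatorname{diag}(\mathbf 1\{z_{l,\tau}>0\})$. A gradient step gives
$$z_{l,\tau+1}=z_{l,\tau}-v_lUU^\top D_{l,\tau}A^\top\varrho_\tau.$$
Let $D'_{l,\tau}$ be the diagonal matrix of secant slopes of ReLU between $z_{l,\tau}$ and $z_{l,\tau+1}$. Where the two points coincide, use the entry of $D_{l,\tau}$. Then
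$$G(C_{\tau+1})=G(C_\tau)-M_\tau A^\top\varrho_\tau,\qquad M_\tau=\frac1k\sum_{l=1}^kD'_{l,\tau}UU^\top D_{l,\tau}.$$

We argue by induction. The case $\tau=0$ follows from property 1. Suppose the claim holds up to some $\tau<T$. Since $\|Ax_t-y^\epsilon\|\le\|y^\epsilon\|\le2$, we have $\|\varrho_t\|\le3$ for $t\le\tau$. So up to step $\tau+1$, no entry of $z_{l,t}$ moves by more than $3T/\sqrt k=\zeta\omega$.

If $|z_{l,0}(i)|>\zeta\omega$, the $i$-th entries of $D_{l,t}$ and $D'_{l,t}$ therefore equal that of $D_{l,0}$ for all $t\le\tau$. Since $\Sigma=\mathbb E[D_{l,0}UU^\top D_{l,0}]$, properties 2 and 3 show that all entries of $M_t-\Sigma$ are $O(\zeta)$. At most $(2\ell+1)^d$ entries in any row or column are nonzero, so $\|M_t-\Sigma\|\lesssim\zeta$.

The difference of the two iterations satisfies
$$G(C_{t+1})-x_{t+1}=P\big(G(C_t)-x_t\big)-(M_t-\Sigma)A^\top\varrho_t.$$
Lemma 3.2 and (2.6) now give
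$$\|G(C_{\tau+1})-x_{\tau+1}\|\lesssim\omega\sqrt{N/\delta}+T\zeta\le4c_1\epsilon.$$
For small $c_1$, this closes the induction. ∎

## 4. The proof of Theorem 2.1

Steps 1 and 2 concern only the linear iteration. They prove that $\inf_\tau\|x_\tau-x^\dagger\|\ge c_3\mathcal R(\epsilon,n)$ for some admissible pair and some constant $c_3>0$. We then work on the event of Lemma 3.3 with
$$\theta=\min\{1,\ c_3/2,\ (L-1)/4\}.$$
All admissible data satisfy $\|y^\epsilon\|\le2$. Since $\mathcal R(\epsilon,n)\ge\epsilon$, part (i) follows from Steps 1 and 2.

**Step 1: The classical lower bound.** Choose $j$ with $\langle j\rangle\asymp\min\{n,\epsilon^{-1/(a(1+\nu))}\}$, so that $\alpha_j^{1+\nu}\gtrsim\epsilon$. Let $x^\dagger$ be a real vector in $\operatorname{span}\{e_j,e_{-j}\}$ with norm $\min\{\alpha_j^\nu,\epsilon/\alpha_j\}$, and let $y^\epsilon=0$. This pair is admissible, and $x_\tau=0$ for all $\tau$. Thus
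$$\|x_\tau-x^\dagger\|\gtrsim\epsilon/\alpha_j\asymp\min\{\epsilon n^a,\epsilon^{\frac\nu{\nu+1}}\}. \tag{4.1}$$

**Step 2: The lower bound from aliasing.** It remains to find a pair with error $\gtrsim\min\{\epsilon n^a,n^{-m}\}$. We may assume $m<\infty$. For bounded $n$, (4.1) already suffices. So let $n$ be large enough that $j=j_0$ from Lemma 3.1 lies in $J$ and $\|g_j\|\asymp n^{-m}$. Put
$$t=c\min\{1,\epsilon n^{a+m}\},\qquad x^\dagger=t(e_j+e_{-j}),\qquad\tilde x=t(\phi_j+\phi_{-j}),\qquad y^\epsilon=A\tilde x.$$
These vectors are real. We have $\alpha_j\gtrsim1$ and $\|y^\epsilon-Ax^\dagger\|\lesssim tn^{-a-m}$, so the pair is admissible for a small constant $c$.

Since $\tilde x$ is an eigenvector of $\Sigma B$, we have $x_\tau=(1-(1-\mu_j)^\tau)\tilde x$. For every real $s$,
$$\|s\tilde x-x^\dagger\|^2=2t^2\big((1-s)^2+s^2\|g_j\|^2\big)\ge\frac{2t^2\|g_j\|^2}{1+\|g_j\|^2}\gtrsim\min\{\epsilon n^a,n^{-m}\}^2.$$
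Taking the worse of the pairs from Steps 1 and 2 proves (i).

**Step 3: The discrepancy principle terminates.** From now on, $u$ is nondegenerate and the admissible pair is arbitrary. With $F=A\Sigma^{1/2}$, iteration (3.1) gives
$$y^\epsilon-Ax_\tau=(I-FF^\top)^\tau y^\epsilon,\qquad x_\tau=X_\tau y^\epsilon,\qquad X_\tau=\Sigma^{1/2}\sum_{t<\tau}(I-F^\top F)^tF^\top.$$
Lemma A.1 yields $\|X_\tau\|\le\sqrt\tau$. Since $Ax^\dagger=F\Sigma^{-1/2}x^\dagger$, it also yields
$$\|y^\epsilon-AG(C_T)\|\le(1+\theta)\epsilon+(\lambda T)^{-1/2}\le L\epsilon,$$
provided $c_2\ge(\lambda\theta^2)^{-1}$. Hence $\tau_{\rm dp}\le T$, and by (3.4),
$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|\le\|A^{-1}\|(L+1)\epsilon\lesssim\epsilon n^a. \tag{4.2}$$

**Step 4: The aliased solution.** Write $x^\dagger=\sum_j\alpha_j^\nu w_je_j$ with $\sum_j|w_j|^2\le1$. Define
$$\tilde x=\sum_{j\in J}\alpha_j^\nu w_j\phi_j,\qquad g=x^\dagger-\tilde x\in\mathcal H.$$
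The frequencies outside $J$ contribute $O(n^{-a\nu})$ to $x^\dagger$. For $j\in J$ and $s\ge0$, we have $\langle j\rangle^{-a\nu}(\langle j\rangle/n)^s\le n^{-s}+n^{-a\nu}$. Lemmas 3.1 and 3.2 and the orthogonality of the spaces $V_j$ therefore give
$$\|g\|\lesssim n^{-m}+n^{-a\nu},\qquad\|\tilde x-\chi x^\dagger\|\lesssim n^{-1}+n^{-2a}+n^{-a\nu}. \tag{4.3}$$

We claim that
$$\|Ag\|\le\theta\epsilon\quad\Longrightarrow\quad\|G(C_{\tau_{\rm dp}})-\tilde x\|\lesssim\epsilon^{\frac\nu{\nu+1}}. \tag{4.4}$$
Assume the left side and write $\tau=\tau_{\rm dp}$. Then $\|y^\epsilon-A\tilde x\|\le(1+\theta)\epsilon$, and
$$x_\tau-\tilde x=-P^\tau\tilde x+X_\tau(y^\epsilon-A\tilde x). \tag{4.5}$$
For every $t\le T$, the numbers $\|AP^t\tilde x\|$ and $\|AG(C_t)-y^\epsilon\|$ differ by at most $(1+2\theta)\epsilon$. In particular, $\|AP^\tau\tilde x\|\lesssim\epsilon$. Hölder's inequality gives
$$\|P^\tau\tilde x\|^2\lesssim\sum_{j\in J}(1-\mu_j)^{2\tau}\alpha_j^{2\nu}|w_j|^2\le\Big(\sum_{j\in J}(1-\mu_j)^{2\tau}\alpha_j^{2\nu+2}|w_j|^2\Big)^{\frac\nu{\nu+1}}\lesssim\epsilon^{\frac{2\nu}{\nu+1}}.$$

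If $\tau\ge2$, the stopping test failed at $\tau-1$. Using $\mu_j\asymp\alpha_j^2$ and Lemma A.1, we obtain
$$\tfrac12(L-1)\epsilon\le\|AP^{\tau-1}\tilde x\|\lesssim\sup_{0\le\mu\le1}(1-\mu)^{\tau-1}\mu^{\frac{1+\nu}2}\lesssim\tau^{-\frac{1+\nu}2}.$$
Thus $\tau\lesssim\epsilon^{-2/(1+\nu)}$, which also holds for $\tau\le1$. The second term in (4.5) is therefore $\lesssim\sqrt\tau\,\epsilon\lesssim\epsilon^{\nu/(\nu+1)}$. Together with Lemma 3.3, this proves (4.4).

**Step 5: Conclusion.** If $\|Ag\|>\theta\epsilon$, then $\epsilon n^a\lesssim\|g\|$ by (3.4). In either case, (4.2)–(4.4) give
$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|\lesssim\min\{\epsilon n^a,\ \epsilon^{\frac\nu{\nu+1}}+n^{-m}+n^{-a\nu}\}.$$
Since $\min\{\epsilon n^a,n^{-a\nu}\}\le\epsilon^{\nu/(\nu+1)}$, part (ii) follows.

For (iii), note that $\|Ag\|\lesssim n^{-a}$. If $c_2$ is large and $\epsilon\ge c_2n^{-a}$, then (4.4) applies. Moreover, $n^{-2a}+n^{-a\nu}\lesssim\epsilon^{\nu/(\nu+1)}$. The second estimate in (4.3) completes the proof. ∎

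**Remark 4.1.** In Step 2, every vector in the Krylov space generated by $\Sigma B$ from $\Sigma A^\top y^\epsilon$ is a multiple of $\tilde x$. In the linearized model, the lower bound therefore also applies to variable step sizes, momentum and conjugate gradients.

## 5. The proofs of Theorems 2.2 and 2.3

In this section, "row $i$" means the sequence $p\mapsto u(i-rp)$ on $\mathbb Z^d$. For $d=1$ and $r=2$, define
$$D(z)=2\sum_h\big(\Sigma(0,h)-\Sigma(1,1+h)\big)z^h. \tag{5.1}$$
Then $m(u)$ is the multiplicity of the zero of $D$ at $z=1$.

### 5.1. Proof of Theorem 2.2

**Step 1: Filters of infinite order.** Suppose $m=\infty$. By Lemma 3.1(c), $\Sigma(i,i+h)$ is independent of $i$ for every $h$.

Let $i_-$ and $i_+$ be the lexicographically smallest and largest points of the support of $u$. They are distinct because $r^d\ge2$. The difference $h=i_+-i_-$ is realized by no other pair of support points. Thus $K(i,i+h)=0$ unless $i\in i_-+r\mathbb Z^d$, while $K(i_-,i_+)=u(i_-)u(i_+)\ne0$.

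Translation invariance forces $\Sigma(i_-,i_+)=0$. The only zeros of $\psi$ in $[-1,1]$ are $0$ and $-1$, so $\kappa(i_-,i_+)=-1$. Rows $i_-$ and $i_+$ therefore have the same support. Their supports meet only at $p=0$, so both rows are supported there.

All rows have the same norm, since the diagonal of $\Sigma$ is constant. After rescaling, we may assume $u(i_-)=1$ and $u(i_+)=-1$. Then
$$\kappa(i_-,i)=u(i),\qquad\kappa(i_+,i)=-u(i)\qquad(i\in\mathbb Z^d).$$
In particular, $\Sigma(i_-,i_-+h')=0$ for every lexicographically negative $h'$. By symmetry and translation invariance, $\Sigma$ is diagonal.

For $i\ne i_\pm$, we obtain $\psi(u(i))=\psi(-u(i))=0$, and hence $u(i)=0$. So the support has two points. It meets all $r^d$ cosets, which forces $d=1$, $r=2$ and odd distance.

Conversely, for such a filter all rows have the same norm, and any two are orthogonal or opposite. Hence $\Sigma$ is a multiple of $I$.

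**Step 2: Bounds on a finite order.** If $m<\infty$, some difference $S(i,\cdot)-S(i',\cdot)$ is nonzero and vanishes to order at least $m$ at zero. After multiplication by a monomial, it is a polynomial of total degree at most $2d\ell$ in $e^{\mathrm i\xi_1},\dots,e^{\mathrm i\xi_d}$. Hence $m\le2d\ell$.

For $d=1$ and $r=2$, symmetry and periodicity of $\Sigma$ give $D(-1/z)=D(z)$. So the polynomial $z^\ell D(z)$, of degree at most $2\ell$, has zeros of multiplicity $m$ at both $1$ and $-1$. Thus $m\le\ell$, which completes (a).

**Step 3: Interpolation filters.** Let $K_1$ and $\kappa_1$ belong to $u_1$. Two distinct rows of $u_1$ either are nontrivial translates of each other or have supports of different sizes. In neither case are they parallel. Correlations multiply under tensor products, so $u$ is nondegenerate.

Every row of $K_1$ sums to $2$. Define
$$\Lambda_s(i)=\sum_h\sqrt{K_1(i,i)K_1(i+h,i+h)}\;\kappa_1(i,i+h)^{2s}>0.$$
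By (2.2), for $i=(i_1,\dots,i_d)$,
$$S(i,0)=2^{d-2}+\tfrac12\sum_{s\ge1}\gamma_s\prod_{l=1}^d\Lambda_s(i_l). \tag{5.2}$$

Odd lags contribute equally to $\Lambda_s(0)$ and $\Lambda_s(1)$, because the pair $(0,h)$ is an even translate of $(1-h,1)$. Let $O$ be the autocorrelation of $o$. By Parseval's identity,
$$\Lambda_s(0)-\Lambda_s(1)=1-O(0)\sum_p\Big(\frac{O(p)}{O(0)}\Big)^{2s}\ge1-\frac{\sum_pO(p)^2}{O(0)}=1-\frac{\int_0^{2\pi}|\hat o|^4}{\int_0^{2\pi}|\hat o|^2}\ge0.$$
Equality in the last step would force $|\hat o|\equiv1$ by continuity, so that $O(p)=0$ for all $p\ne0$. This fails at the lag between the first and last nonzero taps of $o$.

Hence $\Lambda_s(0)>\Lambda_s(1)$ for all $s$. By (5.2), the row sums of $\Sigma$ are not constant, so $m=0$. ∎

### 5.2. Proof of Theorem 2.3(a)

We construct a filter for which $D(z)$ is a nonzero multiple of $(z-z^{-1})^\ell$.

**Step 1: A convex parametrization.** Let $\mathcal Q$ be the set of real polynomials $Q(t)=\sum_{j=0}^\ell Q_jt^j$ with $Q_j=Q_{\ell-j}$ and $Q>0$ on $[0,\infty)$. By Lemma A.2, each $Q\in\mathcal Q$ determines a positive symmetric filter $u(z)=\sum_{i=0}^\ell u_iz^i$ with
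$$u(z)u(-z)=Q(-z^2).$$
This filter depends continuously on $Q$, and its zeros lie in the open left half-plane. We have
$$\sum_h\big(K(0,h)-K(1,1+h)\big)z^h=u(z)u(-1/z)=\sum_{j=0}^\ell(-1)^{\ell+j}Q_jz^{2j-\ell}. \tag{5.3}$$

Write $\psi[x,y]$ for the divided difference of $\psi$, with $\psi[x,x]=\psi'(x)$. It is continuous on $[0,1]^2\setminus\{(1,1)\}$. Convexity, $\psi'(0)=\frac12$ and $\psi(1)=1$ give
$$\tfrac12\le\psi[x,y]\le\frac1{1-\min\{x,y\}}. \tag{5.4}$$
By compactness, there is $\bar\kappa<1$, depending only on $\ell$, that bounds the correlation between any nonzero sequence supported on $\ell+1$ consecutive points and any nontrivial translate of it.

We shall define a continuous map $\Phi$ on $\mathcal Q$ with values in a set
$$\mathcal K=\{Q\in\mathcal Q:\ Q\ge c'\text{ on }[0,\infty),\ \max_j|Q_j|\le c''\},$$
where $c',c''>0$ depend only on $\ell$. This set is compact and convex, so Brouwer's theorem gives a fixed point of $\Phi$.

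**Step 2: Odd $\ell$.** By (5.3), $K(0,h)=K(1,1+h)$ for even $h$. So all rows have the same norm, and $D$ has no even powers.

For odd $h$, we have $\kappa(1,1+h)=\kappa(0,-h)$. Put $W_h=\psi[\kappa(0,h),\kappa(0,-h)]$, so that $W_h=W_{-h}$. Rows $h$ and $-h$ are nontrivial translates of each other. The Cauchy–Schwarz inequality therefore gives
$$\kappa(0,h)+\kappa(0,-h)\le\sqrt{2+2\bar\kappa}<2.$$
By (5.4), the numbers $W_h$ are bounded above and below uniformly in $Q$. Hence
$$\Phi(Q)(t)=\sum_{j=0}^\ell\binom\ell j\frac{t^j}{W_{2j-\ell}}$$
has the required properties. At a fixed point, (2.1) and (5.3) give
$$D(z)=\sum_{j=0}^\ell(-1)^{\ell+j}W_{2j-\ell}Q_jz^{2j-\ell}=(z-z^{-1})^\ell.$$

**Step 3: Even $\ell=2M$.** By (5.3), $K(0,h)=K(1,1+h)$ for odd $h$. Both entries involve one row of each parity, so $D$ has no odd powers.

For $|j|\le M$, put
$$E_j=K(M,M+2j),\qquad O_j=K(M+1,M+1+2j),\qquad x_j=\frac{E_j}{E_0},\qquad y_j=\frac{O_j}{O_0}.$$
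Equations (5.3) and (5.1) become
$$E_j-O_j=(-1)^jQ_{M+j},\qquad(-1)^MD(z)=\sum_{|j|\le M}\big(E_0\psi(x_j)-O_0\psi(y_j)\big)z^{2j}. \tag{5.5}$$

Let $\beta_j=\binom{2M}{M+j}/\binom{2M}M$, and let $W_j=\psi[x_j,y_j]$ for $j\ne0$. By (5.4), $\frac12\le W_j\le(1-\bar\kappa)^{-1}$. Define
$$\Phi(Q)(t)=t^M\sum_{|j|\le M}x_j(-t)^j+\sum_{0<|j|\le M}\frac{\beta_j-(-1)^j\psi(x_j)}{W_j}\,t^{M+j}. \tag{5.6}$$
Its coefficients are symmetric, continuous in $Q$, and uniformly bounded. It remains to prove a uniform positive lower bound on $[0,\infty)$.

The Laurent polynomial $q(w)=\sum_ju_{M+2j}w^j$ satisfies $q(w)=q(1/w)$. Hence $\sum_jE_jw^j=q(w)^2$. The first term of (5.6) is therefore $t^Mq(-t)^2/E_0$, which is nonnegative for $t\ge0$.

By Lemma A.2, the polynomial $w^Mq(w)^2$ has only real zeros. Lemma A.3 then gives $x_j\le\beta_j$. Since $\psi$ is increasing and $0<\psi(t)<t$ on $(0,1)$,
$$\beta_j-(-1)^j\psi(x_j)\ge\beta_j-\psi(\beta_j)>0\qquad(0<|j|\le M).$$
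Keeping only the term $j=-M$ of the second sum, we obtain
$$\Phi(Q)(t)\ge(1-\bar\kappa)\big(\beta_M-\psi(\beta_M)\big)>0\qquad(t\ge0).$$

Now let $Q$ be a fixed point. Its middle coefficient is $Q_M=x_0=1$, so $E_0-O_0=1$. For $j\ne0$, equations (5.5) and (5.6) give
$$E_0\psi(x_j)-O_0\psi(y_j)=\psi(x_j)+W_jO_0(x_j-y_j)=\psi(x_j)+W_j\big((-1)^jQ_{M+j}-x_j\big)=(-1)^j\beta_j.$$
For $j=0$, the left side is $1=\beta_0$. Hence $D(z)=\binom{2M}M^{-1}(z-z^{-1})^{2M}$.

**Step 4: Nondegeneracy.** Let $\ell\ge2$. Distinct rows of equal parity are nontrivial translates, so they are not parallel. Suppose two rows of opposite parity were parallel. Then $u(z)=u_{\rm e}(z^2)(1+tz^h)$ for some real $t$ and odd integer $h$, where $u_{\rm e}$ collects the even taps. Since $u_0,u_2>0$, the polynomial $u$ would have a pair of zeros $\pm z_0\ne0$. They cannot both lie in the open left half-plane. ∎

### 5.3. Proof of Theorem 2.3(b)

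We perturb a wide truncated Gaussian, which already satisfies (2.3) up to a very small error. In this proof, $|\cdot|$ denotes a Euclidean norm.

**Step 1: The perturbations.** Let $\mathcal P$ be the space of families $q=(q_i)_{i\in\mathbb Z^d/r\mathbb Z^d}$ of real polynomials of degree less than $m_0$ with $\sum_iq_i=0$. Let $X$ be a random vector with density proportional to $e^{-2|x|^2}$. The map $f\mapsto\mathbb Ef(\cdot+X)$ preserves the top-degree part of a polynomial, so it is bijective on polynomials. Define $f_i$, linearly in $q$, by
$$\mathbb Ef_i(y+X)=|y|^2q_i(y).$$
For large $R$, put
$$u_q(i)=e^{-|i/R|^2}\big(1+f_i(i/R)\big)\,\mathbf 1\{|i|\le R^2\}.$$

Call a quantity *negligible* if it is $O(R^{-s})$ for every $s$. Let $Z=(R/r)^d(\pi/2)^{d/2}$ and $y=h/R$. Completing the square, removing the truncation and applying Poisson summation give
$$Z^{-1}K_q(i,i+h)=e^{-|y|^2/2}\,\mathbb E\big[(1+f_i(X-\tfrac y2))(1+f_{i+h}(X+\tfrac y2))\big]+\text{error}. \tag{5.7}$$
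Both terms on the right are polynomials of degree at most two in $q$. Uniformly in $i$ and $h$, the coefficients of the first are bounded and those of the error are negligible.

For large $R$, $|q|\le R^{-3}$ and $h\ne0$, it follows that
$$|\kappa_q(i,i+h)|\le1-\frac1{4R^2}. \tag{5.8}$$
On this range, $\psi'=O(R)$ and $\psi''=O(R^3)$. On the diagonal, $\Sigma_q=K_q/2$.

**Step 2: The moment map.** Let $\Psi_R(q)$ be the family of numbers
$$R^{-d}Z^{-1}\sum_{|h|\le2R^2}(h/R)^\beta\,\Sigma_q(i,i+h),\qquad i\in\mathbb Z^d/r\mathbb Z^d,\quad|\beta|<m_0,$$
with the mean over $i$ subtracted. It takes values in a space of the same dimension as $\mathcal P$, and $\Psi_R(q)=0$ implies $m(u_q)\ge m_0$.

Each sum has $O(R^{2d})$ terms, with weights $O(R^{m_0})$. By (5.7) and (5.8), $\Psi_R(0)$ is negligible. For the same reasons, the second derivatives of $\Psi_R$ on $|q|\le R^{-3}$ are bounded by a fixed power of $R$.

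Since $|y|^2q_i(y)$ vanishes at zero, the derivative of $Z^{-1}K_q(i,i)$ at $q=0$ is negligible. Up to a negligible term, the derivative of $Z^{-1}\Sigma_q(i,i+h)$ at zero in the direction $q$ is therefore
$$W(y)\big(q_i(-\tfrac y2)+q_{i+h}(\tfrac y2)\big),\qquad W(y)=\tfrac18|y|^2e^{-|y|^2/2}\,\psi'(e^{-|y|^2/2}).$$
With $W(0)=0$, the function $W$ is continuous, is positive away from zero, and has Gaussian decay.

Split the sum over $h$ into cosets of $r\mathbb Z^d$ and pass to the limit in the resulting Riemann sums. The contribution of $q_{i+h}$ tends to zero because $\sum_iq_i=0$. Thus
$$\Psi_R'(0)q\ \longrightarrow\ \Big(\int_{\mathbb R^d}y^\beta W(y)\,q_i(-\tfrac y2)\,dy\Big)_{i,\beta}\qquad(R\to\infty).$$
If this limit vanishes, then $\int W(y)q_i(-y/2)^2\,dy=0$ for every $i$, so $q=0$. Hence $\Psi_R'(0)^{-1}$ exists and is bounded for large $R$.

**Step 3: An exact solution.** Fix a sufficiently large $s>m_0+3$. For large $R$, the map $q\mapsto q-\Psi_R'(0)^{-1}\Psi_R(q)$ is a contraction of the ball $|q|\le R^{-s}$ into itself. Its fixed point satisfies $\Psi_R(q)=0$.

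On the support of $u_q$, we have $f_i(i/R)=O(R^{m_0+1-s})$, so the filter is nonnegative. It is nondegenerate by (5.8). ∎

## 6. Examples and discussions

All values in this section are computed directly from (2.1).

**Linear interpolation.** For $u=(\frac12,1,\frac12)$, centered at zero,
$$\Sigma(0,0)=\tfrac12,\qquad\Sigma(0,\pm1)=\tfrac3{16},\qquad\Sigma(1,1)=\tfrac14,\qquad\Sigma(1,1\pm2)=\tfrac1{12}.$$
The even and odd row sums are $\frac{21}{24}$ and $\frac{19}{24}$, so $\chi(i)=1+(-1)^i/20$. Under the assumptions of Theorem 2.1(iii), every admissible pair therefore satisfies
$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|=\tfrac1{20}\|x^\dagger\|+O\big(\epsilon^{\frac\nu{\nu+1}}+n^{-1}\big).$$
The row sums of $K$ are constant, so this five percent error is due to the ReLU.

**Higher-order interpolation.** Consider symmetric Lagrange midpoint interpolation with $2M$ nodes [3]. Up to a phase factor, $\hat o(\xi)$ is an odd polynomial of degree $2M-1$ in $x=\cos(\xi/2)$, equal to $1+O((1-x)^M)$ near $x=1$. Hence
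$$|\hat o(\xi)|=\frac{\big|\int_0^x(1-t^2)^{M-1}dt\big|}{\int_0^1(1-t^2)^{M-1}dt}\le1.$$
Theorem 2.2(b) gives $m=0$ for all $M$ and $d$. The case $M=2$ is the cubic rule $o=\frac1{16}(-1,9,9,-1)$.

**Linear interpolation at half-pixel offsets.** This convention corresponds to $u=(1,3,3,1)$. Reflection exchanges the two parities. So the row sums agree, and the first moments have opposite signs. By (2.2),
$$\sum_hh\,\Sigma(0,h)=5\sum_{s\ge1}\gamma_s\big(0.6^{2s}+3\cdot0.1^{2s}-0.9^{2s}\big)<0.$$
Thus $m=1$.

**An optimal three-tap filter.** For $u=(t,1,t)$, centered at zero,
$$D(z)=1-2t^2-\tfrac23t^2(z^2+z^{-2}).$$
This is a multiple of $(z-z^{-1})^2$ exactly when $t^2=3/10$. Replacing the weight $0.5$ in linear interpolation by $\sqrt{0.3}\approx0.548$ raises the order from $0$ to $2$.

The table evaluates (2.7) for $d=1$, $r=2$ and $a=\nu=2$. The minimax rate is then $\epsilon^{2/3}$.

| Filter | Order $m$ | Worst-case rate, uniformly in $n$ |
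|---|---|---|
| Lagrange midpoint interpolation, any odd degree | $0$ | no convergence |
| $(1,3,3,1)$ | $1$ | $\epsilon^{1/3}$ |
| $(\sqrt{0.3},1,\sqrt{0.3})$ | $2$ | $\epsilon^{1/2}$ |
| Theorem 2.3(a), four taps | $3$ | $\epsilon^{3/5}$ |
| Theorem 2.3(a), five taps | $4$ | $\epsilon^{2/3}$ |

## 7. Concluding remarks

For wide two-layer generators with small initialization, the optimality at every smoothness established in [12] extends to no nondegenerate, finitely supported upsampling filter. For the deconvolution problems considered here, it extends exactly up to the smoothness $m(u)$. Up to constants, the discrepancy principle remains the best stopping rule in the worst case, so the loss comes from the architecture.

The obstruction uses the fact that all channels share one sampling grid. If the channels are divided evenly among the $r^d$ translates of the filter, the tangent kernel is the average of the translates of $\Sigma$ and is translation invariant again.

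We have not determined the shortest filter of a given order when $d\ge2$ or $r\ge3$. The corresponding questions for several upsampling layers, and for widths below (2.6), also remain open.

## Appendix A. Technical lemmas

**Lemma A.1.** *For $0\le\mu\le1$, $s>0$ and $\tau\in\mathbb N$,*
$$(1-\mu)^\tau\mu^s\le\Big(\frac s{e\tau}\Big)^s,\qquad1-(1-\mu)^\tau\le\sqrt{\tau\mu}.$$

*Proof.* For the first bound, maximize $e^{-\tau\mu}\mu^s$ over $\mu\ge0$. For the second, use $1-(1-\mu)^\tau\le\min\{1,\tau\mu\}$. ∎

**Lemma A.2.** *For $Q\in\mathcal Q$, there is a unique real polynomial $u$ of degree $\ell$ with positive leading coefficient, all zeros in $\{\operatorname{Re}z<0\}$, and $u(z)u(-z)=Q(-z^2)$. Its coefficients are positive, symmetric and continuous in $Q$. In the decomposition $u(z)=u_{\rm e}(z^2)+zu_{\rm o}(z^2)$, both $u_{\rm e}$ and $u_{\rm o}$ have only real zeros.*

*Proof.* Since $Q_\ell=Q_0>0$, the polynomial $Q(-z^2)$ has degree $2\ell$. Its zeros avoid the imaginary axis and are invariant under negation and conjugation. If $z_1,\dots,z_\ell$ are those in the left half-plane, then $u(z)=\sqrt{Q_\ell}\prod_i(z-z_i)$ is the unique solution. It is continuous in $Q$ because the zeros are.

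The monic real linear and quadratic factors of $u$ have positive coefficients, so $u$ does too. The polynomial $z^\ell u(1/z)$ has the same defining properties and therefore equals $u$.

The last assertion is part of the Hermite–Biehler theorem [6, Chapter XV]: if a real polynomial has all its zeros in the open left half-plane, then the zeros of $u_{\rm e}$ and $u_{\rm o}$ are real and negative. ∎

**Lemma A.3.** *Suppose $\sum_{|j|\le M}E_jw^{M+j}$ has only real zeros, $E_j=E_{-j}\ge0$, and the indices with $E_j>0$ form a nonempty interval. Then $E_j/E_0\le\binom{2M}{M+j}/\binom{2M}M$.*

*Proof.* Newton's inequalities [8, Theorem 51] state that if a real polynomial $\sum_ja_jw^j$ of degree $2M$ has only real zeros, then $\bar a_j=a_j/\binom{2M}j$ satisfies $\bar a_j^2\ge\bar a_{j-1}\bar a_{j+1}$. They extend to lower degree by multiplying by powers of $1+tw$ and letting $t\to0$. So $E_j/\binom{2M}{M+j}$ is symmetric and log-concave, with no internal zeros. Its maximum is therefore at $j=0$. ∎
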